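# The Sample Complexity of Variable Selection in Multi-Group Sparse Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article asks how many observations are needed to identify the $s$ variables, out of $p$, that discriminate between $G$ Gaussian groups whose common covariance matrix is unknown and has condition number at most $\kappa$. Known guarantees need order $s\log p$ observations or more. We give upper and lower bounds with no restriction on $G$. The upper bound is attained in polynomial time, without an irrepresentable condition. For balanced signals and $G\le s^{1-\varepsilon}$, the sample complexity is $s+s\log(p)/G$. With more groups, exact selection is possible from fewer observations than there are relevant variables. Under a mild growth condition on $p$, the smallest sample size over all $G$ has exact order $s\exp(-\sqrt{\gamma\log s})$, where $\gamma=\log\{(\sqrt\kappa+1)/(\sqrt\kappa-1)\}$.

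## 1 Introduction

Suppose that $n$ independent observations in $\mathbb R^p$ come from $G$ groups, with $n_g\ge2$ of them drawn from $\mathcal N(\mu_g,\Sigma)$. The labels are observed and treated as fixed, and $p$ may be far larger than $n$. Choose contrasts $c_1,\dots,c_G\in\mathbb R^{G-1}$ with $\sum_gc_g=0$ and $\sum_gc_gc_g^\top/n_g=I/n$, and set

$$\Delta=\sum_{g=1}^G\mu_gc_g^\top,\qquad \Psi=\Sigma^{-1}\Delta. \tag{1.1}$$

Then $\Delta\Delta^\top$ is the between-group covariance matrix, and the columns of $\Psi$ span Fisher's canonical vectors. The Bayes rule depends only on the set $A$ of nonzero rows of $\Psi$. The problem is to recover $A$, which has size $s$.

For two groups, Kolar and Liu [10] established consistent selection when $n\gtrsim s\log p$, together with lower bounds. Convex procedures for several groups were analyzed in [7, 12]. Gaynanova and Kolar [8] proved that the procedure of [7] succeeds when $n\gtrsim(G-1)s\log p$, under irrepresentable and minimal signal conditions. They took $G$ bounded and left growing $G$ open. Growing $G$ is allowed in [3], which studies classification risk, and in [1], which shows that many groups help selection. In [1], however, relevance is defined through marginal means, so selection does not involve $\Sigma^{-1}$. In multi-response regression, additional responses are known to help under irrepresentability [15]. They even permit fewer than $s$ measurements per response when the designs are independent and isotropic [17].

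Our aim is to find the sample complexity for a general unknown $\Sigma$. Let $\tau$ measure the weakest relevant row of $\Psi$ relative to the overall separation, as defined in §2. For $G\le s$, its largest possible order is $G/s$, which we call the balanced case. We show that the sample complexity is

$$G+\frac{\log p+\sqrt{G\log p}}{\tau}+s^{\,1-\gamma/\log(1/\tau)}, \tag{1.2}$$

up to constant factors, in the ranges given in Corollary 6. Thus $s\log p$ is the optimal balanced rate only for bounded $G$. About $\log p$ groups remove the logarithm, and $s^{1-o(1)}$ groups can bring the sample size to $o(s)$. In that regime the sample covariance matrix of the relevant variables is itself singular.

The last term of (1.2) is the price of not knowing $\Sigma$. Its closest precedent is the work of Kong and Valiant [11], who estimate the residual variance of a regression from sublinear samples by approximating $\Sigma^{-1}$ with a polynomial. We borrow that idea. Their upper and lower bounds differ by factors that depend on the accuracy, and the tail bound is polynomial. Here the accuracy tends to zero and exponentially many submodels must be controlled, so both bounds need different arguments.

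In §2 we fix notation and assumptions. In §3 we study a stepwise search in the population. The upper bound is stated in §4 and the lower bound in §5. A discussion follows in §6, and proofs are in §7.

## 2 Preliminaries

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The word Lipschitz always refers to the latter. The matrix $[X]_a$ is obtained from $X$ by replacing the singular values above $a$ with $a$. A random matrix $X$ is *$\sigma$-sub-Gaussian* if $\mathbb E e^{\langle B,X-\mathbb EX\rangle}\le e^{\sigma^2\|B\|_F^2/2}$ for all $B$. The number $\kappa>1$ is fixed, and $c,C$ denote positive constants that depend only on $\kappa$.

For $M\ge1$ and $\tau>0$ we consider the models that satisfy two conditions.

**(C1)** Conditioning. $I\preceq\Sigma\preceq\kappa I$.

**(C2)** Signal strength. $|A|=s$, $\ \|\Delta^\top\Sigma^{-1}\Delta\|_2\le M$, and $\min_{j\in A}\|e_j^\top\Psi\|_2^2\ge\tau M$.

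Put $q=G-1$. The conditions imply $s\tau M\le\operatorname{Tr}(\Psi^\top\Sigma\Psi)\le\min(q,s)M$. We assume throughout that

$$2\le s\le p/2,\qquad \tau\le c_0\min(1,q/s),$$

where $c_0$ is a small constant depending on $\kappa$. The order $\tau\asymp q/s$ is typical. For instance, it holds with high probability when $\Psi_A$ has independent standard Gaussian entries and $C\log s\le q\le s$. Finally, let

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad \gamma=\log\frac1\rho,\quad x=\log\frac1\tau,\quad \beta=\frac\gamma x,\quad L=\log p+\sqrt{q\log p}.$$

We take $c_0\le\rho$, so that $\beta\le1$.

## 3 Variable Selection in the Population Setting

For a set $S$ of variables, let $V_S\in\mathbb R^{p\times q}$ equal $\Sigma_{SS}^{-1}\Delta_S$ on the rows in $S$ and zero elsewhere. Let $\Gamma_S$ agree with $V_S$ on $S$ and with the residual $\Delta-\Sigma V_S$ outside $S$. Define the scores

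$$a_j(S)=\|e_j^\top\Gamma_S\|_2^2,\qquad a_T(S)=\sum_{j\in T}a_j(S).$$

The following search can be run with any approximate scores $\widehat a_j(S)$. It uses forward and backward steps with an enlarged working set, as in [9, 18]. Let

$$K_0=\lceil72\kappa^2\rceil,\quad b_0=\max(s,K_0),\quad t_0=\lceil6\kappa\log(4K_0/\tau)\rceil,\quad \bar d=s+(K_0+1)b_0 .$$

Start from $b=b_0$ and any $S$ of size $\min(p,s+K_0b)$. For $t=1,\dots,t_0+b_0-K_0$, repeat three steps.

1. Add to $S$ the $\min(b,p-|S|)$ outside variables with the largest scores.
2. If $t>t_0$, decrease $b$ by one.
3. Retain the $\min(p,s+K_0b)$ members of $S$ with the largest scores.

Scores are recomputed whenever $S$ changes. The output $\widehat A$ consists of the $s$ members of the final set with the largest scores.

**Theorem 1.** *Assume (C1) and (C2), and let $\epsilon=1/(5K_0^3)$. Suppose that for all $T$ and all $S$ with $|S|\le\bar d$,*

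$$|\widehat a_T(S)-a_T(S)|\le\tfrac12a_T(S)+\epsilon\tau M\,(|T|+|S\triangle A|). \tag{3.1}$$

*Then $\widehat A=A$.*

In particular, the population scores recover $A$. Condition (3.1) asks only for accuracy on average over a block, and tolerates larger errors far from $A$. This is what allows $n\ll s\log p$.

## 4 Consistent Variable Selection from Few Observations

We now estimate the scores. Assume $n\ge12G$ and put

$$m=\lfloor n/8\rfloor,\qquad R=1+\bar d/m,\qquad r=50\kappa\sqrt R,\qquad k=\lceil x/(2\gamma)\rceil+k_0,$$

where the integer $k_0$ depends only on $\kappa$.

Split every group as evenly as possible into two halves. From one half-sample, form $D=\sum_g\bar X_gc_g^\top$ using its group averages. This half has at least $n/3-G\ge2m$ within-group degrees of freedom. Orthonormal within-group contrasts therefore give matrices $Y,Y'\in\mathbb R^{m\times p}$ with independent $\mathcal N(0,\Sigma/m)$ rows, and $D,Y,Y'$ are independent.

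For $|S|\le\bar d$ we estimate $\Sigma_{SS}^{-1}$ from the columns $Y_S$. If $m\ge16\bar d$, set

$$F_S=\frac{m-|S|-1}{m}\,\phi(Y_S^\top Y_S),\qquad \phi(t)=1/\max(t,1/4).$$

If $m<16\bar d$, define a polynomial $P$ of degree $k$ from the Chebyshev polynomial $\mathsf T_{k+1}$ by

$$1-tP(t)=\mathsf T_{k+1}\Big(\frac{\kappa+1-2t}{\kappa-1}\Big)\Big/\mathsf T_{k+1}\Big(\frac{\kappa+1}{\kappa-1}\Big).$$

Let

$$\widetilde Y=[Y_S]_r,\qquad B=\Big[r^{-1}\big\{\widetilde Y\widetilde Y^\top-m^{-1}\operatorname{Tr}(\widetilde Y\widetilde Y^\top)I\big\}\Big]_1,\qquad g(z)=m^{-1}\operatorname{Tr}(zI-B)^{-1},$$

and set

$$F_S=-\frac1{2\pi i}\oint_{|z|=3}P\Big(\frac r{g(z)}\Big)\frac{g'(z)}{g(z)}\Big\{I+r^{-1}\widetilde Y^\top(zI-B)^{-1}\widetilde Y\Big\}\,dz. \tag{4.1}$$

Contour estimators of this kind are familiar in random matrix theory; see [13]. The clipping makes (4.1) globally Lipschitz. The integral is a Laurent coefficient at infinity, and is computed by multiplying power series truncated after $O(k)$ terms.

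Let $\widehat\Gamma_S$ equal $\widehat V_S=F_S[D_S]_{r\sqrt M}$ on the rows in $S$, and agree with $D-Y'^\top[Y'_S]_r\widehat V_S$ outside $S$. The two halves give independent estimates $\widehat\Gamma_S^{(1)}$ and $\widehat\Gamma_S^{(2)}$, and we use

$$\widehat a_j(S)=\big\langle e_j^\top\widehat\Gamma_S^{(1)},\,e_j^\top\widehat\Gamma_S^{(2)}\big\rangle. \tag{4.2}$$

The whole procedure takes polynomially many arithmetic operations and singular value decompositions.

**Theorem 2.** *There are constants $k_0$ and $K$, depending only on $\kappa$, with the following property. If (C1) and (C2) hold and*

$$n\ge K\Big\{G+\frac L\tau+s\Big(\frac{\log p}s\Big)^{\beta}\Big\}, \tag{4.3}$$

*then the search of §3 with scores (4.2) returns $A$ with probability at least $1-p^{-2}$.*

The last term of (4.3) is at most $s+\log p$, so order $G+s+L/\tau$ observations always suffice. For balanced signals and $G\le\min(s,\log p)$, this improves the sample size condition of [8] by a factor of order $G^2$.

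### 4.1 Outline of the proof

When $m\ll|S|$, the matrix $F_S$ need not be close to $\Sigma_{SS}^{-1}$. It is enough that it has small bias and that its linear functionals have Gaussian tails.

**Lemma 3.** *Let $\Lambda=C$ if $m\ge16\bar d$, and $\Lambda=(CR)^{k/2+1}$ otherwise. For $|S|\le\bar d$, the matrix $F_S$ is $\Lambda/\sqrt m$-sub-Gaussian, and*

$$\|F_S\|_2\le\Lambda,\qquad \|\mathbb EF_S-\Sigma_{SS}^{-1}\|_2\le2\rho^k+\Lambda/\sqrt m .$$

These tails hold at every level, which permits a union bound over all submodels.

**Lemma 4.** *With probability at least $1-p^{-2}$, for all $T$ and all $|S|\le\bar d$,*

$$|\widehat a_T(S)-a_T(S)|\le\tfrac12a_T(S)+CM\big(\rho^{2k}+\Lambda^2R^2L/m\big)(|T|+|S\triangle A|).$$

The constants in both lemmas do not depend on $k_0$. Theorem 2 follows by comparing Lemma 4 with (3.1).

## 5 Lower Bound and Optimal Sample Size

**Theorem 5.** *Let $G\le s$ with any $M\ge1$, or let $G>s$ with $M=1$. If*

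$$n\le c\,\{G+L/\tau+s^{1-\beta}\},$$

*then every selector fails with probability at least $1/4$ on some model satisfying (C1) and (C2). For $G\le s$, this holds even if the group means are known.*

Let $n^*$ be the smallest $n$ for which some choice of group sizes and some selector has worst-case error probability below $1/4$.

**Corollary 6.** *In the setting of Theorem 5, the following hold with constants depending only on $\kappa$, and on $\varepsilon$ in (a).*

*(a) If $G\le s^{1-\varepsilon}$, then $n^*\asymp s+L/\tau$. For $\tau=c_0q/s$ this is $s+s\log(p)/G$.*

*(b) If $G\ge s$, then $n^*\asymp G+L/\tau$.*

*(c) If $\log\log p\le\sqrt{\log s}$, then $n^*\asymp G+L/\tau+s^{1-\beta}$ for all $G$ and $\tau$, and*

$$\min_{G,\tau}n^*\asymp s\exp\big(-\sqrt{\gamma\log s}\big).$$

The term $L/\tau$ has the form known for independent coordinates [1, 5]. Part (c) shows that the sample size can be smaller than $s$ by more than any power of $\log s$, but never by a power of $s$.

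*Remark.* In Theorem 2 of the preprint [8], the tuning parameter carries a factor $(1+\|\Delta^\top\Sigma^{-1}\Delta\|_2)^{-1}$ that is absent from the condition reached in its proof. With that factor, the statement would allow $\tau\to0$ at fixed $n$ as $M\to\infty$, which Theorem 5 excludes. Our comparison uses only their condition on $n$.

### 5.1 Outline of the proof

For the term $s^{1-\beta}$, we connect a candidate variable to the group means through a long hidden chain. Fix integers $l,N,d\ge1$ with $lN\le d$, a unit vector $v\in\mathbb R^N$, and an orthogonal $d\times d$ matrix $O$. Let $\eta_0\in\mathbb R$, $\eta_1,\dots,\eta_{l+2}\in\mathbb R^N$ and $\zeta\in\mathbb R^{d-lN}$ be independent standard Gaussian. Put

$$\xi_0=\frac{\eta_0+\rho v^\top\eta_1}{1-\rho},\qquad \xi_i=\frac{\eta_i+\rho\eta_{i+1}}{1-\rho},\quad i=1,\dots,l+1 .$$

The *chain* is the vector

$$\big(\xi_0,\ O(\xi_1,\dots,\xi_l,\zeta),\ \xi_{l+1}\big)\in\mathbb R\times\mathbb R^d\times\mathbb R^N .$$

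**Lemma 7.** *The covariance matrix of the chain has spectrum in $[1,\kappa]$. The block of its inverse that links $\xi_0$ to $\xi_{l+1}$ is $\omega v^\top$, where $|\omega|\ge c\rho^l$.*

For an integer $1\le u\le N/4$, let

$$\mathcal C_\pm=\big\{v\in\{-N^{-1/2},N^{-1/2}\}^N:\ v_{2i}=\pm v_{2i-1}\text{ for all }i\le u\big\}.$$

Let $\mathbb P_\pm$ be the law of $n$ draws of the chain, when $O$ is Haar distributed and $v$ is uniform on $\mathcal C_\pm$, both drawn once.

**Lemma 8.** *There are constants $c,C$ such that $\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le0.05$ whenever*

$$(l+1)N\le n\le cd\qquad\text{and}\qquad n(Cn/d)^l+l^2\le cN/\sqrt u .$$

Each layer thus multiplies the squared signal by $\rho^2$ and the information by about $n/d$. We prove the second fact using logarithmic Sobolev inequalities, in the spirit of the analysis of weakly coupled systems in [16]. The hidden matching theorem of Gavinsky, Kempe, Kerenidis, Raz and de Wolf [6] then converts the information bound into a testing bound.

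## 6 Discussion

Additional groups reduce the number of observations needed for selection, down to a limit set by the condition number.

Two cases are not settled up to constants. When $G=s^{1-o(1)}$ and $\log\log p\gg\sqrt{\log s}$, the bounds may differ by the factor $(\log p)^\beta$. When $G>s$, the lower bound is stated only for $M=1$. The procedure also takes $s,\kappa,\tau,M$ as inputs, and its constants are large, so we make no claim about its performance at moderate sample sizes.

## 7 Technical Proofs

Standard facts, labeled (F1)–(F6), are collected in §7.4.

### 7.1 Proof of Theorem 1

Let $\psi^2=\tau M$ and $Q(S)=\|\Sigma^{1/2}(V_S-\Psi)\|_F^2$. The matrix $V_S$ minimizes this loss among matrices supported on $S$, and its residual $\Sigma(\Psi-V_S)$ vanishes on $S$. We have

$$Q(S\cup T)\le Q(S)-a_T(S)/\kappa\quad(T\cap S=\emptyset),\qquad Q(S\setminus T)\le Q(S)+\kappa a_T(S)\quad(T\subset S), \tag{7.1}$$

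$$a_{S\setminus A}(S)+\psi^2|A\setminus S|\le Q(S)\le a_{A\setminus S}(S). \tag{7.2}$$

For (7.1), add to $V_S$ the rows $T$ of the residual divided by $\kappa$, or set the rows $T$ of $V_S$ to zero. The left side of (7.2) follows from $Q(S)\ge\|V_S-\Psi\|_F^2$. The right side follows from

$$Q(S)=\langle\Psi_{A\setminus S},(\Gamma_S)_{A\setminus S}\rangle\le\{Q(S)\,a_{A\setminus S}(S)\}^{1/2}.$$

Consider a round that starts from $S$ and $b\ge K_0$, with $|A\setminus S|\le b$. Let $S^+$ and $S'$ be the sets after steps 1 and 3. Then $|S\triangle A|$ and $|S^+\triangle A|$ are at most $(K_0+3)b$. For blocks of size at most $2b$, (3.1) gives

$$\tfrac12a_T-e\le\widehat a_T\le\tfrac32a_T+e,\qquad e=2K_0b\,\epsilon\psi^2 .$$

Compare the added block $T$ with an outside block of equal size containing $A\setminus S$. By (7.2), $a_T(S)\ge Q(S)/3-2e$. Hence

$$Q(S^+)\le\{1-1/(3\kappa)\}Q(S)+2e .$$

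The deleted block $T$ has size at most $b+K_0\le2b$. If it is nonempty, then $|S^+\setminus A|\ge K_0b/2+|T|$. By (7.2), some subset of $S^+\setminus A$ of size $|T|$ has total score at most $4Q(S^+)/K_0$. Comparing with that subset gives $a_T(S^+)\le12Q(S^+)/K_0+4e$. By (7.1) and the choice of $K_0$ and $\epsilon$,

$$Q(S')\le\Big(1-\frac1{6\kappa}\Big)Q(S)+7\kappa e\le\Big(1-\frac1{6\kappa}\Big)Q(S)+\frac{\psi^2b}{24\kappa K_0}. \tag{7.3}$$

In the first $t_0$ rounds $b\ge s$, so (7.3) applies. Initially $Q(S)\le Q(\emptyset)\le sM$. After these rounds, therefore,

$$Q(S)\le\psi^2b/(2K_0). \tag{7.4}$$

Inequality (7.4) implies $|A\setminus S|\le b$ by (7.2). It is then preserved by each later round, because $\{1-1/(12\kappa)\}b\le b-1$.

At the end $b=K_0$, so $Q(S)\le\psi^2/2$ and $A\subset S$. Thus $V_S=\Psi$. Applying (3.1) to singletons, the scores exceed $\psi^2/4$ on $A$ and are below $\psi^2/4$ on $S\setminus A$. □

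### 7.2 Proof of Theorem 2

*Proof of Lemma 3.* Drop the subscript $S$ and let $d=|S|$. Write $Y=Z\Sigma^{1/2}/\sqrt m$ with $Z$ standard Gaussian.

Suppose first that $m\ge16\bar d$. Then $\|F\|_2\le4$, and $F$ is $C$-Lipschitz in $Y$ by (F1). For a unit vector $a$, the variable $a^\top(Y^\top Y)^{-1}a$ is distributed as $m\,a^\top\Sigma^{-1}a/\chi^2_{m-d+1}$ [14]. The estimator would thus be unbiased without truncation. Truncation occurs with probability at most $e^{-m/32}$, so the bias is at most $Ce^{-m/64}$ by Cauchy–Schwarz. With (F2), this settles the first case.

Now consider (4.1). Since $\mathsf T_{k+1}\{(\kappa+1)/(\kappa-1)\}\ge\rho^{-k-1}/2$, we have $\|P(\Sigma)-\Sigma^{-1}\|_2\le2\rho^k$. The roots of $1-tP(t)$ lie in $[1,\kappa]$, so the absolute coefficients of $P$ sum to at most $2^{k+1}$.

**1. Boundedness and tails.** Let $|z|=3$. As $\|B\|_2\le1$, we have $|zg-1|\le1/2$. Hence $1/6\le|g|\le1/2$, and $g$ has winding number $-1$ about zero. Define

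$$\mathcal R=r^{-1}(zI-B)^{-1},\qquad U=I+\widetilde Y^\top\mathcal R\widetilde Y,\qquad w=-P(r/g)g'/g,$$

so that $F=(2\pi i)^{-1}\oint wU\,dz$.

By (F1), $\widetilde Y$ is $1$-Lipschitz and $B$ is $2$-Lipschitz in $Y$. By the resolvent identity, $g$ and $g'$ are $C/\sqrt m$-Lipschitz and $U$ is $Cr$-Lipschitz. Also $\|U\|_2\le r$, so $\|U\|_F\le r^2\sqrt m$. Finally, $|w|\le(Cr)^k$, and $w$ is $(Cr)^k/\sqrt m$-Lipschitz. It follows that $\|F\|_2$ and the Lipschitz constant of $F$ are at most $(Cr)^{k+2}$. The tail bound follows from (F2).

**2. Integration by parts.** Put $\mathcal E=(I-g\Sigma/r)U-I$, so that $\|\mathcal E\|_2\le Cr$. We show that

$$\|\mathbb E\mathcal E\|_2\le Cr/m. \tag{7.5}$$

Chi-square tail bounds on a $1/4$-net give $\|YY^\top-m^{-1}\operatorname{Tr}(\Sigma)I\|_2\le24\kappa\sqrt R$ with probability at least $1-2e^{-m}$. Hence the open event $\Omega$ on which both clipped matrices have norm strictly below their clipping levels has at least this probability. On $\Omega$,

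$$\mathcal R=\{(rz+m^{-1}\operatorname{Tr}YY^\top)I-YY^\top\}^{-1}.$$

The matrix $\Phi=\mathcal R\widetilde Y$ is $1$-Lipschitz and satisfies $\|\Phi\|_2\le1/2$. Gaussian integration by parts gives

$$\mathbb E\,Y^\top\Phi=\Sigma\,\mathbb E\mathcal D,\qquad \mathcal D_{ab}=\frac1m\sum_{i=1}^m\frac{\partial\Phi_{ib}}{\partial Y_{ia}} .$$

The Lipschitz bound implies $\|\mathcal D\|_2\le C$ almost everywhere. On $\Omega$, differentiation yields

$$\frac{\partial\Phi_{ib}}{\partial Y_{ia}}=\mathcal R_{ii}U_{ab}+\Phi_{ia}\Phi_{ib}-\frac2mY_{ia}(\mathcal R^2Y)_{ib},\qquad \mathcal D=\frac grU+\frac1m\Big(1-\frac2m\Big)\Phi^\top\Phi .$$

Now $\mathbb E\mathcal E=\mathbb E(\widetilde Y-Y)^\top\Phi+\Sigma\,\mathbb E(\mathcal D-gU/r)$. The event $\Omega$ contributes at most $C/m$, and its complement at most $Cre^{-m/2}$. This proves (7.5).

**3. Bias.** Let $\Pi=w(I-g\Sigma/r)^{-1}$. The integral $\oint g^{j-1}g'\,dz$ equals $-2\pi i$ for $j=0$ and vanishes for all other integers $j$. Expanding the inverse in a geometric series gives $(2\pi i)^{-1}\oint\Pi\,dz=P(\Sigma)$. Therefore

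$$F-P(\Sigma)=\frac1{2\pi i}\oint\Pi\mathcal E\,dz .$$

The matrix $\Pi$ depends on the data only through $g$ and $g'$, whose standard deviations are at most $C/m$. Comparison with an independent copy gives $\mathbb E\|\Pi-\mathbb E\Pi\|_2\le(Cr)^k/m$. Also $\|\Pi\|_2\le(Cr)^k$. With (7.5), we obtain $\|\mathbb E\,\Pi\mathcal E\|_2\le(Cr)^{k+1}/m$. □

*Proof of Lemma 4.* Fix $S$ and one half-sample. Each half of group $g$ has at least $n_g/3$ members, so $D-\Delta$ is centered Gaussian with covariance at most $(3\kappa/n)I$. Since $\|\Delta\|_2^2\le\kappa M$, we have $\mathbb E\|D_S\|_2\le r\sqrt M$. By (F1) and (F2), $[D_S]_{r\sqrt M}$ is $C/\sqrt m$-sub-Gaussian. Its bias in operator norm is at most $\mathbb E(\|D_S\|_2-r\sqrt M)_+\le C/\sqrt m$.

Write $Y'=Y'_S\Sigma_{SS}^{-1}\Sigma_{S\cdot}+E$, where $E$ is independent of $Y'_S$. Then

$$Y'^\top[Y'_S]_r=\Sigma_{\cdot S}\Sigma_{SS}^{-1}\,Y_S'^\top[Y'_S]_r+E^\top[Y'_S]_r .$$

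The first term is $Cr$-Lipschitz in $Y'_S$, by (F1) with $f(t)=t\min(t,r)$. Given $Y'_S$, the second is centered Gaussian with covariance at most $(\kappa r^2/m)I$. The sum is thus $Cr/\sqrt m$-sub-Gaussian. Its bias for $\Sigma_{\cdot S}$ is at most $\kappa\,\mathbb E\{\|Y'_S\|_2(\|Y'_S\|_2-r)_+\}\le Cr/\sqrt m$.

Apply (F3) twice, using Lemma 3 and $\|\widehat V_S\|_2\le\Lambda r\sqrt M$. This shows that $\widehat\Gamma_S$ is $\sigma$-sub-Gaussian with $\sigma=C\Lambda R\sqrt{M/m}$. Expectations of the independent factors multiply, so

$$\|\mathbb E\widehat\Gamma_S-\Gamma_S\|_2\le\theta:=C(\rho^k\sqrt M+\sigma).$$

On the rows $T$, write the two estimates as $\Gamma+B_i+E_i$, where $B_i$ is the bias and $E_i$ is centered. Then $\|B_i\|_F^2\le|T|\theta^2$, and

$$\widehat a_T-a_T=\langle\Gamma,B_1+B_2\rangle+\langle B_1,B_2\rangle+\langle E_1,\Gamma+B_2\rangle+\langle E_2,\Gamma+B_1\rangle+\langle E_1,E_2\rangle .$$

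Use sub-Gaussian tails for the third and fourth terms and (F4) for the last. With probability at least $1-6e^{-t}$,

$$|\widehat a_T-a_T|\le\tfrac12a_T+C|T|\theta^2+C\sigma^2\big(\sqrt{|T|qt}+t\big).$$

Take $t=5j\log p$, where $j=|T|+|S\triangle A|\ge1$. At most $(2p)^j\le p^{3j/2}$ pairs $(S,T)$ have a given $j$. The total failure probability is at most $6\sum_{j\ge1}p^{-7j/2}\le p^{-2}$. □

*Proof of Theorem 2.* We have $\rho^{2k}\le\rho^{2k_0}\tau$. Fix $k_0$ so that this term in Lemma 4 uses at most half of the allowance in (3.1). It remains to make $\Lambda^2R^2L/(m\tau)$ small by choosing $K$ large. If $m\ge16\bar d$, this ratio is at most $C/K$.

Otherwise, let $R_0$ be $s$ divided by the expression in braces in (4.3). Then $1\le R\le Cs/n\le CR_0/K$. For large $K$ this forces $R_0\ge1$, so $G\le s$, $\log p\le s$ and $L\le2\sqrt{s\log p}$. Moreover,

$$R_0\le s/G\le1/\tau,\qquad R_0^{\,x/(2\gamma)}\le\sqrt{s/\log p},\qquad m\ge G\ge s\tau .$$

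Since $k+4\le x/(2\gamma)+k_0+5$,

$$\Lambda^2R^2L/m\le(C/K)^{k+4}R_0^{\,k+4}L/m\le2(C/K)^{k+4}\tau^{-k_0-6}.$$

If $C/K\le\rho^{2(k_0+7)}$, then $(C/K)^k\le\tau^{k_0+7}$. The right side is then at most $2(C/K)^4\tau$. Hence (3.1) holds for large $K$, and Theorem 1 applies. □

### 7.3 Proof of Theorem 5

*Proof of Lemma 7.* Undo $O$ and rotate $v$ to $e_1$ in every layer. The covariance becomes a direct sum of an identity and tridiagonal matrices with diagonal $(1+\rho^2)/(1-\rho)^2$ and off-diagonal $\rho/(1-\rho)^2$. Gershgorin's theorem gives the spectrum. The summand containing $\xi_0$ has order $l+2$. By the cofactor formula, the corner entry of its inverse is

$$\omega=(1-\rho)^2(-\rho)^{l+1}\Big/\sum_{i=0}^{l+2}\rho^{2i}.\qquad\square$$

*Proof of Lemma 8.* By taking $c$ small, we may assume that $n$ is large and $\delta=\sqrt{n/d}$ is small.

Let $H_i\in\mathbb R^{n\times N}$ collect the $n$ draws of $\eta_i$, and let $H=(H_1,\dots,H_{l+1})$. The draws of $(\xi_1,\dots,\xi_l)$ form $\Xi=H\Theta$. Here $\Theta$ is an $(l+1)\times l$ bidiagonal matrix acting on the layer index, with $\|\Theta\|_2^2\le\kappa$. Let $W_0$ be the $n\times n$ Gram matrix of the draws of $\zeta$. It is Wishart with $d-lN$ degrees of freedom and independent of $H$. Put

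$$W=\Xi\Xi^\top+W_0,\qquad y=\rho H_1v+z_0,$$

where $z_0$ collects the draws of $\eta_0$. By Haar invariance, the data can be generated from $\mathcal O=(y,W,H_{l+1})$ without knowing $v$. It therefore suffices to treat $\mathcal O$.

**1. A log-concave surrogate.** Let $\nu=d-lN-n-1$. From the Wishart density, the conditional density of $H$ given $W$ is proportional to $\exp\{-\|H\|_F^2/2+\ell(\Xi)\}$, where

$$\ell(\Xi)=\tfrac12\|\Xi\|_F^2+\tfrac\nu2\log\det(I-\Xi^\top W^{-1}\Xi)=\tfrac12\langle\Xi,(I-\nu W^{-1})\Xi\rangle-\nu\sum_af\{\sigma_a(W^{-1/2}\Xi)\}.$$

The $\sigma_a$ are singular values, $f(t)=\sum_{j\ge2}t^{2j}/(2j)$, and $\ell=-\infty$ unless all $\sigma_a<1$. The last sum is convex in $\Xi$, being a positive combination of powers of Schatten norms.

Call $W$ *good* if $\|W/d-I\|_2\le C\delta$. By (F2), this has probability at least $1-3e^{-n/2}$. For good $W$ we have $\|I-\nu W^{-1}\|_2\le C\delta$, so the conditional law is strongly log-concave in the sense of (F5).

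Replace $f$ by its tangent line beyond $15\sqrt\kappa\,\delta$, and call the resulting function $\widetilde\ell$. The modified $f'$ is $C\delta^2$-Lipschitz. By (F1),

$$\nabla\widetilde\ell(\Xi)=(I-\nu W^{-1})\Xi-\mathcal Q(\Xi),\qquad \mathcal Q(0)=0,\quad \mathcal Q\text{ is }C\delta^2\text{-Lipschitz}. \tag{7.6}$$

Define a surrogate law by drawing $W$ conditioned to be good, and then drawing $H$ with $\widetilde\ell$ in place of $\ell$. Both conditional laws are symmetric and strongly log-concave. By (F5) and a net argument, each gives probability at least $1-e^{-n}$ to

$$\mathcal G=\{\|H\|_2\le10\sqrt n\}.$$

On $\mathcal G$ we have $\ell=\widetilde\ell$. Thus the two joint laws are within $Ce^{-n/2}$ in total variation, and the surrogate density is at most twice the original on $\mathcal G$. We work under the surrogate from now on. It is invariant under a common orthogonal transformation of the columns of all the $H_i$.

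**2. Linearizing the gradient.** Fix unit vectors $v,v'$. By invariance, assume that both lie in the first two coordinates. Let $h_i$ be the first two columns of $H_i$, let $h=(h_1,\dots,h_{l+1})$, and put $\xi=h\Theta$. Denote the remaining columns of $H$ and $\Xi$ by $H^-$ and $\Xi^-$.

Set $B=(W-\Xi^-\Xi^{-\top})^{-1}$ if $\|H^-\|_2\le10\sqrt n$, and $B=W^{-1}$ otherwise. In both cases $\|B-W^{-1}\|_2\le C\delta^2/d$. Define $\mathcal E$ by

$$\nabla_\xi\widetilde\ell=(I-\nu B)\xi-nB\xi\,\Theta^\top\Theta+\mathcal E. \tag{7.7}$$

By (7.6), $\mathcal E$ is $C\delta^2$-Lipschitz in $h$. We claim that

$$\mathbb E\|\mathcal E\|_F^2\le Cl^2. \tag{7.8}$$

On $\mathcal G$ we have $\nabla_\xi\widetilde\ell=\xi-\nu W_0^{-1}\xi$ and $W_0^{-1}\xi=B\xi(I+\xi^\top W_0^{-1}\xi)$. Hence

$$\mathcal E=-\nu B\xi\,\{\xi^\top W_0^{-1}\xi-(n/\nu)\Theta^\top\Theta\}.$$

Under the original law, $a^\top\xi^\top W_0^{-1}\xi a$ is $\|\Theta a\|_2^2$ times a ratio $\chi^2_n/\chi^2_{\nu+2}$ of independent variables [14]. This ratio has mean $n/\nu$ and variance at most $Cn/d^2$. By polarization, each of the $4l^2$ entries in braces has second moment at most $Cn/d^2$. As $\|\nu B\xi\|_2^2\le Cn$ on $\mathcal G$, this event contributes at most $Cl^2$ to (7.8). On its complement, $\|\mathcal E\|_F\le C\|H\|_F$ and Cauchy–Schwarz give a contribution of at most $Cn^2e^{-n/2}$. This proves the claim.

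**3. Decay of information.** Let $\mathcal F=(y,W,H^-)$ and $\mathcal F_i=(\mathcal F,h_i,\dots,h_{l+1})$. Let $J_i$ be the Kullback–Leibler divergence of the law of $\mathcal F_i$ under $v$ from its law under $v'$. By rotation in the first two coordinates, $\mathcal F$ has the same law in both cases. By (F5),

$$J_1=\tfrac12\rho^2\,\mathbb E\|h_1(v-v')\|_2^2\le4n .$$

Given $\mathcal F$, the density of $h$ is proportional to

$$\exp\{-\|h\|_F^2/2+\widetilde\ell-\|y-\rho h_1v\|_2^2/2\},$$

which is strongly log-concave. For $i\ge2$, the logarithmic gradient of the marginal density of $h_{\ge i}$ is $-h_{\ge i}+\mathbb E_v(\nabla_{h_{\ge i}}\widetilde\ell\mid\mathcal F_i)$. Write

$$\mathsf D_i(\cdot)=\mathbb E_v(\cdot\mid\mathcal F_i)-\mathbb E_{v'}(\cdot\mid\mathcal F_i).$$

The logarithmic Sobolev inequality in (F5) gives $J_i\le\mathbb E_v\|\mathsf D_i\nabla_{h_{\ge i}}\widetilde\ell\|_F^2$. By (7.7),

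$$\nabla_h\widetilde\ell=(I-\nu B)h\,\Theta\Theta^\top-nBh\,(\Theta\Theta^\top)^2+\mathcal E\Theta^\top .$$

Now $\Theta\Theta^\top$ is tridiagonal, $B$ is a function of $\mathcal F$, and $\mathsf D_ih_j=0$ for $j\ge i$. With the conventions $h_0=0$ and $J_0=0$,

$$J_i\le C\delta^2\,\mathbb E_v\|\mathsf D_ih_{i-1}\|_F^2+C\delta^4\,\mathbb E_v\|\mathsf D_ih_{i-2}\|_F^2+C\,\mathbb E_v\|\mathsf D_i\mathcal E\|_F^2 .$$

For $1\le j<i$, the transport inequality in (F5) and the chain rule give $\mathbb E_v\|\mathsf D_ih_j\|_F^2\le4(J_j-J_i)\le4J_j$.

For the last term, consider the hybrid law that draws $\mathcal F_i$ under $v$ and the other variables from their conditional law under $v'$. Its divergence from the law under $v'$ is $J_i$, and $(W,H^-)$ has its usual marginal. Apply the transport inequality given $(W,H^-)$. It couples the hybrid $h$ with a surrogate draw $h^*$ so that $\mathbb E\|h-h^*\|_F^2\le4J_i$. By Jensen's inequality, (7.8) and the Lipschitz bound on $\mathcal E$,

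$$\mathbb E_v\|\mathsf D_i\mathcal E\|_F^2\le Cl^2+C\delta^4J_i .$$

Absorbing the term in $J_i$, we obtain

$$J_i\le\lambda J_{i-1}+\lambda^2J_{i-2}+Cl^2,\qquad \lambda=C\delta^2\le1/4 .$$

By induction,

$$J_{l+1}\le J:=4n(2\lambda)^l+2Cl^2 .$$

Since $\mathcal O$ is a function of $\mathcal F_{l+1}$, its laws under any two unit vectors have divergence at most $J$.

**4. From information to testing.** Let $v$ be uniform on the whole cube, and let $\pi(v\mid\mathcal O)$ be its posterior density relative to the uniform law. By convexity of the divergence, $\mathbb E\log\pi\le J$. Hence $\mathbb E(\log\pi)_+\le J+1$.

Put $t=100(J+1)$. The posterior mass of $\{\pi>e^t\}$ has mean at most $0.01$. Spread that mass uniformly over the cube. The new law has density at most $2^{\lceil2t\rceil}$, so it is a mixture of uniform laws on sets of size $2^{N-\lceil2t\rceil}$. By the hypothesis of the lemma, (F6) applies to each of them with $\varepsilon=0.01$. On average over $\mathcal O$ and over matchings with $u$ edges, the posterior law of the edge parities is therefore within $0.02$ of uniform.

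This average equals the mean, over matchings and parity patterns, of the total variation distance between the law of $\mathcal O$ given the pattern and its unconditional law. Invariance under signed permutations makes this distance the same for every matching and pattern. The sets $\mathcal C_+$ and $\mathcal C_-$ are two such patterns. Thus $\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le0.04+Ce^{-n/2}\le0.05$. □

*Proof of Theorem 5.* Any $\Delta$ is realized by the means $\mu_g=(n/n_g)\Delta c_g$. Let $A_0=\{1,\dots,s-1\}$. For $j\le s-1$, partition $A_0$ into $j$ parts of size at most $2s/j$, and let $E_j\in\mathbb R^{p\times j}$ have their normalized indicators as columns. These columns are orthonormal, and each row in $A_0$ has squared norm at least $j/(2s)$.

**1. The term $L/\tau$.** Draw $j_*$ uniformly from the $p'=p-s+1$ indices outside $A_0$. Draw $v$ uniformly from $\{\pm q^{-1/2}\}^q$. If $G\le s$, put $\alpha=\sqrt{\kappa\tau}$, $w=E_qv$, and

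$$\Delta=\sqrt M E_q,\qquad \Sigma=\sqrt\kappa\,(I+\alpha e_{j_*}w^\top)(I+\alpha we_{j_*}^\top).$$

Then $\Psi=\sqrt{M/\kappa}\,\{E_q(I+\alpha^2vv^\top)-\alpha e_{j_*}v^\top\}$. If $G>s$ and $M=1$, put $\Sigma=I$ and $\Delta=\frac12[E_{s-1},0]+\sqrt\tau e_{j_*}v^\top$. In both cases (C1) and (C2) hold for small $c_0$, with $A=A_0\cup\{j_*\}$.

Condition on the data columns in $A_0$. After rescaling, the other columns are independent $\mathcal N(1\{j=j_*\}\Upsilon v,I_n)$ with $\Upsilon$ known. Moreover, $a:=\|\Upsilon\|_2^2\le16\kappa\tau n$ with probability at least $1-e^{-2n}$. The likelihood ratio $\mathcal L_j$ of column $j$ against pure noise, averaged over $v$, satisfies

$$\mathbb E_0\mathcal L_j^2=\mathbb E\exp(v^\top\Upsilon^\top\Upsilon v')\le\exp\{\min(a,a^2/(2q))\},$$

where $v'$ is an independent copy of $v$. If $n\le cL/\tau$, this is at most $p'^{\,0.1}$. Any estimate $\widehat\jmath$ then succeeds with conditional probability

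$$\frac1{p'}\mathbb E_0\mathcal L_{\widehat\jmath}\le\frac1{p'}\Big(\sum_j\mathbb E_0\mathcal L_j^2\Big)^{1/2}\le3^{-0.45}<0.62 .$$

Since $n\ge4$, the error probability exceeds $1/4$.

**2. Parameters for the term $s^{1-\beta}$.** Because $n\ge2G$, part 1 proves the theorem unless $s^{1-\beta}\ge K_1(G+L/\tau)$, where $K_1$ is a large constant chosen last. Assume this inequality. It implies

$$s^\beta\le1/\tau,\qquad s\tau\ge K_1,\qquad \sqrt{\gamma\log s}\le x\le\log s .$$

In particular, $s$ and $x$ are as large as we wish. The means will be known, so the data reduce to $n$ draws from $\mathcal N(0,\Sigma)$. Extra draws can only help, so we take $n=\lfloor c_*s^{1-\beta}\rfloor$ for a small constant $c_*$. Set $d=\lfloor s/4\rfloor$ and

$$(u,N,l)=\begin{cases}\big(\lceil s\tau^2\rceil,\ 4\lceil s\tau^2\rceil,\ \lfloor x/(2\gamma)\rfloor-l_0\big),&\tau\ge s^{-1/4},\\[2pt] \big(1,\ \lceil s^{1/8}\rceil,\ \lfloor\log(s)/(16\gamma)\rfloor-l_0\big),&\tau<s^{-1/4}.\end{cases}$$

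By Lemma 7, a constant integer $l_0$ ensures

$$2\omega^2u/N\ge\tau. \tag{7.9}$$

We check the hypotheses of Lemma 8. For large $K_1$ we have $n\ge\max(s^{0.9},c_*s\tau/2)$, so $(l+1)N\le n$. Also $n/d\le8c_*s^{-\beta}$, and $l^2\le C\log^2s$ is negligible compared with $N/\sqrt u\ge s^{1/8}$.

In the first case, $\beta l\ge1/2-\beta(l_0+1)$ and $l\ge x/(4\gamma)$. For small $c_*$,

$$n(Cn/d)^l\le\sqrt s\,\tau^{-l_0-1}(8Cc_*)^l\le\sqrt s\,\tau^2\le\tau N/\sqrt u .$$

In the second case, $l\ge\log(s)/(32\gamma)$, so $n(Cn/d)^l\le s(8Cc_*)^l\le1$ for small $c_*$. Lemma 8 applies in both cases.

**3. The two hypotheses.** Let $u_0=\lceil2s\tau\rceil$. In $\mathbb R^{A_0}$, fix four mutually orthogonal subspaces of dimensions $d,N,d,N$, all orthogonal to the columns of $E_{u_0}$. Place two independent chains on them, with $\xi_0$ equal to variable $s$ in the first and to variable $s+1$ in the second. Let $\Sigma$ be the identity on all remaining directions. Then (C1) holds by Lemma 7.

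For chain $a\in\{1,2\}$, let $f_1,\dots,f_N$ be the orthonormal basis of its last block. Let $U_a$ have columns $(f_{2i-1}-f_{2i})/\sqrt2$ for $i\le u$. Since $u_0+2u\le7s\tau\le q$, we may set

$$\Delta=\sqrt M\,[E_{u_0},U_1,U_2,0].$$

This matrix is fixed, and $\|\Delta^\top\Sigma^{-1}\Delta\|_2\le M$. As $\Sigma^{-1}E_{u_0}=E_{u_0}$, each row of $\Psi$ in $A_0$ has squared norm at least $\tau M$. The row of a chain's variable $\xi_0$ vanishes if $v\in\mathcal C_+$. If $v\in\mathcal C_-$, its squared norm is $2M\omega^2u/N\ge\tau M$ by (7.9). All other rows vanish.

The mixtures $\mathbb P_-\otimes\mathbb P_+$ and $\mathbb P_+\otimes\mathbb P_-$ therefore consist of models satisfying (C2), with supports $A_0\cup\{s\}$ and $A_0\cup\{s+1\}$. They are within $0.1$ in total variation, so every selector has average error at least $0.45$. □

*Proof of Corollary 6.* Recall that the last term of (4.3) is at most $s+\log p$. This gives (b). It also gives (a), since there $x\ge\varepsilon\log s$ and $s^{1-\beta}\ge e^{-\gamma/\varepsilon}s$.

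For (c), we may assume that $s$ is large. If $x\ge\sqrt{(\gamma/2)\log s}$, then $(\log p)^\beta\le e^{\sqrt{2\gamma}}$. Otherwise $s(\log p/s)^\beta\le s^{1-\beta/2}\le s\tau\le G$. In both cases the bounds match. Finally,

$$G+s^{1-\beta}\ge s\big(e^{-x}+e^{-\gamma\log(s)/x}\big)\ge s\,e^{-\sqrt{\gamma\log s}}.$$

This order is attained at $x=\sqrt{\gamma\log s}$ and $q=\lceil s\tau/c_0\rceil$, where $L/\tau=s^{1/2+o(1)}$. □

### 7.4 Auxiliary Results

**(F1)** If $f$ is $a$-Lipschitz, so is $X\mapsto f(X)$ on symmetric matrices. Indeed, in terms of eigenpairs,

$$\|f(X)-f(X')\|_F^2=\sum_{i,j}\{f(\lambda_i)-f(\lambda_j')\}^2\langle u_i,u_j'\rangle^2 .$$

For rectangular $X$ and $f$ defined on $[0,\infty)$, apply this to the symmetric dilation with the even and odd extensions of $f$. It follows that $f\{(X^\top X)^{1/2}\}$ is $\sqrt2a$-Lipschitz, and that applying $f$ to the singular values is $a$-Lipschitz if $f(0)=0$.

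**(F2)** An $a$-Lipschitz function of a standard Gaussian matrix is $a$-sub-Gaussian [2]. For a standard Gaussian $m\times d$ matrix with $m\ge d$, the largest singular value has mean at most $\sqrt m+\sqrt d$, and the smallest has mean at least $\sqrt m-\sqrt d$. Both are $1$-Lipschitz.

**(F3)** Let $X,X'$ be independent and sub-Gaussian with parameters $\sigma,\sigma'$, and let $\|X\|_2\le a$ almost surely. Then their product, in either order, is $(a\sigma'+\sigma\|\mathbb EX'\|_2)$-sub-Gaussian. This follows by integrating first over $X'$ and then over $X$.

**(F4)** Let $X,X'$ be independent, centered and $\sigma$-sub-Gaussian, with $j$ entries each. Then $|\langle X,X'\rangle|\le C\sigma^2(\sqrt{jt}+t)$ with probability at least $1-2e^{-t}$. This is Chernoff's bound applied to

$$\mathbb Ee^{\lambda\langle X,X'\rangle}\le\mathbb Ee^{\lambda\sigma\langle Z,X'\rangle}\le\mathbb Ee^{\lambda^2\sigma^4\|Z\|_F^2/2}=(1-\lambda^2\sigma^4)^{-j/2},$$

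where $Z$ is an independent standard Gaussian matrix.

**(F5)** Call a density $\pi\propto e^{-V}$ *strongly log-concave* if $V-\|\cdot\|^2/4$ is convex. Its conditionals and marginals have the same property [4]. Such a law is $\sqrt2$-sub-Gaussian. For every law $\mu$ it satisfies the logarithmic Sobolev and transport inequalities [2]

$$\operatorname{KL}(\mu\|\pi)\le\mathbb E_\mu\|\nabla\log(d\mu/d\pi)\|^2,\qquad \mathcal W_2^2(\mu,\pi)\le4\operatorname{KL}(\mu\|\pi),$$

where $\mathcal W_2$ is the quadratic Wasserstein distance.

**(F6)** ([6, Theorem 1].) There is a universal $c'>0$ with the following property. Let $u\le N/4$ and $1\le j\le c'\varepsilon N/\sqrt u$. Let $v$ be uniform on a subset of $\{-1,1\}^N$ of size at least $2^{N-j}$. Then, on average over uniformly chosen matchings with $u$ edges, the law of the $u$ edge parities of $v$ is within $\varepsilon$ of uniform in total variation.
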